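# A CONVERSE LIMIT THEOREM FOR RANDOM WALKS STANDARDIZED BY THE SAMPLE COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio statistics are usually standardized by the sample covariance matrix, while operator stable models are justified by a limit theorem with nonrandom norming matrices. We show that the two scalings lead to the same models. Let the price changes be independent and identically distributed on $\mathbb R^d$, not confined to a hyperplane, with a finite moment of some positive order. Then the mean-centered price path, standardized by its own sample covariance matrix, converges up to rotation if and only if the price changes belong to the generalized domain of attraction of an operator stable law. Convergence in distribution at every set of $2(d+1)^2$ time points is enough, and these limits determine the operator stable law up to an affine map. For the uncentered path the same holds with strict attraction. The moment condition can be replaced by a comparability condition on sample covariance matrices, which is also necessary. If neither condition is assumed, and all finite dimensional distributions of the uncentered path converge up to rotation, the limit is a random linear image of an operator stable Lévy process, possibly of lower dimension, plus finitely many jumps.

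*Key words and phrases.* Self-normalized sums, sample covariance matrix, operator stable laws, generalized domains of attraction, heavy tails.

## 1. Introduction

A heavy tailed portfolio model should allow a different tail thickness in each direction. The operator stable models surveyed by Meerschaert and Scheffler [11] do so. The argument for them is a central limit theorem: sums of independent, identically distributed (IID) random vectors, normed by nonrandom matrices, have no other full dimensional limits. An analyst never sees those matrices. What is available is the sample covariance matrix, and a main point of [11] is that it captures the scaling even when the variance is infinite.

This raises the converse question. If the data, standardized by their own sample covariance matrix, settle down to a limit distribution, must the operator stable model hold? A random norming might absorb irregularities that no fixed norming can remove. In this paper we answer the question for the standardized price path. When the price changes have a finite moment of some positive order, the path has a limit up to rotation exactly when the operator stable model holds. For still heavier tails new limits appear, and we show that in the uncentered case they differ from linear images of operator stable processes by only finitely many jumps.

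## 2. Self-normalized sums

Let $X,X_1,X_2,\ldots$ be IID random vectors on $\mathbb R^d$, with $S_n=X_1+\cdots+X_n$ and $\bar X_n=S_n/n$. We always assume that $X$ is *full*, meaning that its law is not concentrated on an affine hyperplane. We write $X\in\mathrm{GDOA}(Y)$ if $Y$ is full and

$$A_n(S_n-nc_n)\Rightarrow Y \tag{2.1}$$

for some nonrandom matrices $A_n$ and vectors $c_n$. The attraction is *strict* if we can take $c_n=0$.

Sharpe [14] shows that the limits in (2.1) are the full *operator stable* laws. These are the laws whose Lévy process $L$, with $L(1)=Y$, has $L(t)$ equal in law to an invertible affine image of $Y$ for every $t>0$. If the image is linear, $Y$ is *strictly* operator stable. Hudson [6] shows that full operator stable laws have Lebesgue densities. For a Lévy process with Gaussian covariance $C$ we write $[L]_t=tC+\sum_{s\le t}\Delta L(s)\Delta L(s)'$.

To treat centered and uncentered data together, fix $\delta\in\{0,1\}$ and define, for $0\le t\le1$,

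$$V_n=\sum_{i=1}^n(X_i-\delta\bar X_n)(X_i-\delta\bar X_n)',\qquad Z_n(t)=V_n^{-1/2}\sum_{i\le nt}(X_i-\delta\bar X_n).$$

Then $V_n/n$ is the sample covariance matrix. Splitting the sample into groups of $d+1$ shows that $V_n$ dominates a sum of IID nonnegative definite matrices, each invertible with positive probability. Hence its smallest eigenvalue tends to infinity almost surely. We set inverses equal to zero on the negligible event that $V_n$ is singular.

Replacing the assets by invertible linear combinations of them changes $Z_n$ by a random orthogonal matrix. The quantities that do not depend on coordinates are the *Gram matrices* $(Z_n(t_i)\cdot Z_n(t_j))_{i,j\le k}$. We say that $Z_n$ *converges up to rotation at order $k$* if this matrix converges in distribution for every $t_1,\ldots,t_k\in[0,1]$.

These are familiar statistics. When $\delta=0$, $\|Z_n(1)\|^2$ is an increasing function of Hotelling's $T^2$, and $Z_n(t)\cdot Z_n(1)$ is the accumulated gain of the sample Markowitz portfolio $V_n^{-1}S_n$. When $\delta=1$, the Gram matrices give the usual cumulative sum and multivariate analysis of variance statistics.

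For $d=1$ and $\delta=0$ the converse problem is well understood. Logan, Mallows, Rice and Shepp [9] compute the limit of $Z_n(1)$ under stable attraction, and conjecture a converse. Giné, Götze and Mason [5] prove it for the normal limit, and Csörgő, Szyszkowicz and Wang [3] give the functional version. Chistyakov and Götze [2] prove the full conjecture, in which slowly varying tails form the one exceptional case.

For $d\ge2$, Sepanski [13] and Vu, Maller and Klass [16] obtain limit theorems under attraction to a normal law. Meerschaert and Scheffler treat nonnormal attraction in [10] and Chapter 10 of [12]. Giné and Götze [4] prove a converse for symmetric vectors with a normal limit. Wang and Zhou [17] show, without symmetry, that a chi-square limit for $T^2$ forces attraction to a normal law. We know of no earlier converse for nonnormal limits under matrix standardization.

## 3. Converse theorems

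Let $\tilde V_n$ be computed like $V_n$ from $X_{n+1},\ldots,X_{2n}$. Inequalities between symmetric matrices refer to the nonnegative definite order. We say that the two halves of the sample are *comparable* if

$$\limsup_{n\to\infty}P(K^{-1}V_n\le\tilde V_n\le KV_n)>0\quad\text{for some }K<\infty. \tag{3.1}$$

When $d=1$ this excludes slowly varying tails.

**Theorem 3.1.** *Let $X$ be full, $\delta\in\{0,1\}$ and $k=2(d+1)^2$. The following are equivalent.*

*(a) $Z_n$ converges up to rotation at order $k$, and (3.1) holds.*

*(b) $X\in\mathrm{GDOA}(Y)$ for some operator stable $Y$, with strict attraction if $\delta=0$.*

*In that case the Gram matrices of every order converge to those of*

$$Z(t)=[L]_1^{-1/2}\bigl(L(t)-\delta tL(1)\bigr), \tag{3.2}$$

*where $L$ is the Lévy process of $Y$. The limits at order $k$ determine the law of $Y$ up to an invertible map, affine if $\delta=1$ and linear if $\delta=0$. Condition (3.1) holds whenever $E\|X\|^\rho<\infty$ for some $\rho>0$.*

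**Example 3.2.** The exchange rate model in Example 8.1 of [11] has a normal factor and an independent stable factor with index $1.656$. Its standardized path has a limit of the form (3.2). Suppose that another full $X$ with a finite mean produces the same limits at order $18$. Then $X$ is attracted to that same operator stable law. The standardization has removed all units and coordinates, but the limit still identifies both indices.

**Remark 3.3.** Theorem 3.1 does not contain the results of [2] and [17], which assume convergence only at $t=1$. We do not settle whether that single time suffices for nonnormal limits when $d\ge2$, and we do not claim that our $k$ is the smallest possible.

The next result drops (3.1). Let $O$ be a uniformly distributed orthogonal matrix, independent of the data. A law on $(\mathbb R^d)^k$ that is invariant under orthogonal maps is determined by the law of its Gram matrix. Hence $Z_n$ converges up to rotation at every order exactly when $OZ_n$ converges in finite dimensional distributions.

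**Theorem 3.4.** *Let $X$ be full and $\delta=0$, and suppose that $OZ_n$ converges in finite dimensional distributions to $Z_\infty$. Then there are an integer $0\le q\le d$ and nonrandom $q\times d$ matrices $A_n$ such that $A_nS_n\Rightarrow Y$, where $Y$ is full and strictly operator stable on $\mathbb R^q$. The limit has a representation*

$$Z_\infty(t)=\Gamma L(t)+J(t),\qquad 0\le t\le 1,$$

*where $L$ is the Lévy process of $Y$, $\Gamma$ is a random $d\times q$ matrix of rank $q$, and $J$ is a random step function with finitely many jumps. Both $\Gamma$ and $J$ may depend on $L$.*

**Example 3.5.** Let $U$ be symmetric with $P(|U|>r)=r^{-\alpha}$ for $r\ge1$, where $0<\alpha<2$. Take $X=(U,e^{|U|})'$ and $\delta=0$. Let $U_*$ be the observation of largest modulus, and use the random linear coordinates

$$n^{-1/\alpha}\bigl(U_i-U_*e^{|U_i|-|U_*|}\bigr),\qquad e^{|U_i|-|U_*|}.$$

The gap between the two largest moduli has order $n^{1/\alpha}$, so all but one of the exponentials are negligible. Hence $Z_n$ converges up to rotation to $(\tilde L(t)/[\tilde L]_1^{1/2},\,1\{\tau\le t\})$. Here $\tilde L$ is a symmetric stable process on $[0,1]$ with its largest jump removed, and $\tau$ is the time of that jump. This limit is not of the form (3.2). Thus (3.1) is needed in Theorem 3.1, and $J$ is needed in Theorem 3.4.

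## 4. Triangular arrays

Jumps that are too large to be seen on a given scale will be recorded as killing. A *generator* on $\mathbb R^p$ is a functional on Schwartz functions of the form

$$\mathcal Af=b\cdot\nabla f(0)+\tfrac12\operatorname{tr}(C\nabla^2f(0))+\int\Bigl(f(x)-f(0)-\frac{x\cdot\nabla f(0)}{1+\|x\|^2}\Bigr)\phi(dx)-\kappa f(0).$$

Here $[b,C,\phi]$ is the Lévy representation of an associated, unkilled Lévy process $L$, and $\kappa\ge0$ is the killing rate. All four are determined by $\mathcal A$. We call $\mathcal A$ full if $L(1)$ is full.

Put $e_\theta(x)=\exp(i\theta\cdot x-\|x\|^2/2)$. The function $\theta\mapsto\mathcal Ae_\theta$ is entire, is real at zero, and is the Fourier transform of $e^{-\|x\|^2/2}\mathcal A$. Therefore the function $\theta\mapsto\exp(\mathcal Ae_\theta)$ determines $\mathcal A$.

For random vectors $\xi_n$, write $\xi_n\to\mathcal A$ if $nE[f(\xi_n)-f(0)]\to\mathcal Af$ for every Schwartz function $f$. The index $n$ may run through a subsequence. Let $\xi_{ni}$ be independent copies of $\xi_n$, and set

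$$\sigma_n(\xi)=nE\min(1,\|\xi\|^2),\qquad b_n(\xi)=nE[\xi;\|\xi\|\le1].$$

We use two consequences of the classical convergence criteria, see Chapter 15 of [7] or Chapter 3 of [12].

**(F1)** If $\sigma_n(\xi_n)$ and $b_n(\xi_n)$ are bounded, then a subsequence of $\xi_n$ converges to a generator. This is Helly's theorem on the one point compactification, with $\kappa$ the mass at infinity. Conversely, convergence implies these bounds.

**(F2)** $\sum_{i\le n}\xi_{ni}\Rightarrow Y$ if and only if $\xi_n\to\mathcal A$, where $\kappa=0$ and $L(1)\stackrel d=Y$.

**Lemma 4.1.** *Suppose that $\xi_n\to\mathcal A$.*

*(a) If $m_n/n\to t>0$, the law of $(\sum_{i\le m_n}\xi_{ni},\sum_{i\le m_n}\xi_{ni}\xi_{ni}')$ converges vaguely to $e^{-\kappa t}$ times the law of $(L(t),[L]_t)$.*

*(b) If $h_n\to h$ with $h$ invertible, and $u_n\to u$, then $h_n(\xi_n-u_n/n)\to\mathcal A^{h,u}$. This is the generator of $h(L(t)-tu)$ with the same killing rate, namely $\mathcal A^{h,u}f=\mathcal A(f\circ h)-\nabla f(0)\cdot hu$.*

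*Proof.* For $Q$ positive definite take $f(x)=\exp(i\theta\cdot x-x'Qx/2)$. Then

$$(Ef(\xi_n))^{m_n}\to e^{t\mathcal Af}=e^{-\kappa t}E\exp\bigl(i\theta\cdot L(t)-\tfrac12\operatorname{tr}(Q[L]_t)\bigr).$$

Call the pair of sums $(s,W)$ and weight its law by $e^{-\operatorname{tr}W}$. By the continuity theorem for Fourier–Laplace transforms the weighted laws converge weakly, which gives (a).

For (b), the functionals $f\mapsto nE[f(\xi_n)-f(0)]$ are equicontinuous by the Banach–Steinhaus theorem. The functions $f_n(x)=f(h_n(x-u_n/n))$ converge to $f\circ h$ in the Schwartz space, and $n(f_n(0)-f(0))\to-\nabla f(0)\cdot hu$. □

The next lemma is the direct half of Theorem 3.1. It is essentially known [10, 12, 16].

**Lemma 4.2.** *Suppose that $A_n(S_n-n\delta c_n)\Rightarrow Y$ along some sequence, with $Y$ full and operator stable. Along that sequence, $A_nV_nA_n'\Rightarrow[L]_1$, which is almost surely positive definite, and the Gram matrices of $Z_n$ converge to those of (3.2).*

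*Proof.* For $\theta\ne0$ the variable $\theta\cdot Y$ has no atoms. So $\theta\cdot L$ has a Gaussian part or an infinite Lévy measure, and $\theta'[L]_t\theta>0$ almost surely for each $t>0$. Write $[L]_1$ as a sum of $d$ independent increments. Each one almost surely reduces the kernel of the preceding sum, as long as that kernel is nontrivial. Hence $[L]_1$ is positive definite.

Now apply (F2) and Lemma 4.1(a) to independent blocks. Then $A_nV_nA_n'$ and the vectors $A_n\sum_{i\le nt}(X_i-\delta\bar X_n)$ converge jointly to $[L]_1$ and $L(t)-\delta tL(1)$. Continuous mapping finishes the proof. □

**Lemma 4.3.** *Let $\delta=0$ and suppose that $Z_n(1)$ is tight. For every $s$ there are $\beta$ and $n_0$ such that $\sigma_n(AX)\le s$ implies $\|b_n(AX)\|\le\beta$, for all $n\ge n_0$ and all matrices $A$ with $d$ columns.*

*Proof.* With probability at least $(1-s/n)^n$, all $\|AX_i\|\le1$. Choose $R$ large, depending only on $s$ and the laws of $Z_n(1)$. Apply the inequalities of Chebyshev and Markov to the truncated summands. For large $n$, with positive probability $V_n$ is invertible and

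$$\|AS_n-b_n(AX)\|\le R,\qquad\operatorname{tr}(AV_nA')\le R,\qquad\|Z_n(1)\|\le R.$$

Since $AS_n=AV_n^{1/2}Z_n(1)$, we can take $\beta=R+R^{3/2}$. □

The last lemma is a dimension count of the kind used by Sontag [15] for parameter identification.

**Lemma 4.4.** *Let $\mathcal U\subset\mathbb R^{r-1}$ be open and let $F:\mathcal U\times\mathbb R^d\to\mathbb C$ be smooth. Suppose that each $F(u,\cdot)$ is real analytic and not identically zero. Then for almost every $(\theta_1,\ldots,\theta_r)$ there is no $u$ with $F(u,\theta_j)=0$ for all $j$.*

*Proof.* Suppose that $F(u,\theta)=0$, and consider a nonvanishing $\theta$-derivative of least order at that point. It yields a function $f$, the real or imaginary part of a $\theta$-derivative of $F$, with $f(u,\theta)=0$ and $\nabla_\theta f(u,\theta)\ne0$. There are countably many possible $f$. For any choice of $f_1,\ldots,f_r$ the set

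$$\{(u,\theta_1,\ldots,\theta_r):f_j(u,\theta_j)=0,\ \nabla_\theta f_j(u,\theta_j)\ne0\text{ for all }j\}$$

is a manifold of dimension $(r-1)+rd-r=rd-1$. Its projection to $\mathbb R^{rd}$ has measure zero. □

## 5. Converse theorem proof

Let $\mathcal L$ be the set of full generators $\mathcal A$ on $\mathbb R^d$ such that $A_n(X-\delta c_n)\to\mathcal A$ along some subsequence, with $A_n$ invertible. We say that $\mathcal A$ and $\mathcal B$ have the same *type* if $\mathcal B=\mathcal A^{h,\delta u}$ for some invertible $h$ and some $u$.

The idea of the proof is that different types in $\mathcal L$ give mutually singular measures, all dominated by one finite measure. So there are only countably many types, and a continuous change of time scale cannot move any of them. The joint transform of a sum and its sum of squares, which we use throughout, goes back to [9].

**Proposition 5.1.** *If $E\|X\|^\rho<\infty$ for some $\rho>0$, then (3.1) holds.*

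*Proof.* We may take $\rho\le2$. Subadditivity of $x^{\rho/2}$ and Jensen's inequality give

$$g(n):=E\log\det(I+V_n)\le(2d/\rho)\log(1+nE\|X\|^\rho).$$

Hence $g(2n)-g(n)$ is bounded along a subsequence of the powers of two. Since $V_{2n}\ge V_n+\tilde V_n$, the variable

$$2\log\det(I+V_{2n})-\log\det(I+V_n)-\log\det(I+\tilde V_n)$$

is a sum of two nonnegative differences, and its mean is $2(g(2n)-g(n))$. Along the subsequence it is at most $\log K$ with probability at least $1/2$, for some $K$.

If $0<P\le Q$ and $\det Q\le K\det P$, then $Q\le KP$. On our event we therefore have $\tilde V_n\le K(I+V_n)$ and $V_n\le K(I+\tilde V_n)$. Finally $V_n,\tilde V_n\ge I$ with probability tending to one. □

**Basic Assumption:** In Propositions 5.2 through 5.5, $Z_n$ converges up to rotation at order $k=2(d+1)^2$.

**Proposition 5.2.** *Suppose that the probability in (3.1) exceeds $2\varepsilon>0$ along some sequence. Then $A_n(X-\delta c_n)$ converges to a full generator along a subsequence of it, for suitable $c_n$ and invertible $A_n$.*

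*Proof.* Condition on one half of the sample. This gives nonrandom invertible $A_n$ for which the event

$$\Omega_n=\{K^{-1}I\le A_nV_nA_n'\le KI\}$$

has probability at least $\varepsilon$. If $\zeta_i\ge0$ are IID and $P(\sum_{i\le m}\zeta_i\le K_0)\ge\varepsilon$, then

$$\varepsilon e^{-K_0}\le(Ee^{-\zeta_1})^m\le\exp\bigl(-\tfrac m2E\min(1,\zeta_1)\bigr). \tag{5.1}$$

For $\delta=0$ take $\xi_n=A_nX$. Then (5.1) with $\zeta_i=\|A_nX_i\|^2$ bounds $\sigma_n(\xi_n)$, and Lemma 4.3 bounds $b_n(\xi_n)$.

For $\delta=1$ take $\zeta_i=\|A_n(X_{2i}-X_{2i-1})\|^2$, whose sum is at most $2dK$ on $\Omega_n$. By (5.1) and Fubini's theorem there are $c_n$ such that $\eta_n=A_n(X-c_n)$ has $\sigma_n(\eta_n)\le K_1$. Put $\mu_n=b_n(\eta_n)/n$ and $\xi_n=\eta_n-\mu_n$, which amounts to changing $c_n$. Since $\|\mu_n\|^2\le K_1/n$, we have $\sigma_n(\xi_n)\le4K_1$. For large $n$, the vector $b_n(\xi_n)$ differs from $n\mu_nP(\|\eta_n\|>1)$ by at most $2nP(\|\eta_n\|>1/2)$, so it is bounded.

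In both cases (F1) gives a subsequence with $\xi_n\to\mathcal A$. On $\Omega_n$ any two of the $\xi_{ni}$ are within $2\sqrt{dK}$ of each other, and $\xi_{n1}\to0$ in probability. Apart from a negligible event, the sums $s=\sum_{i\le n}\xi_{ni}$ and $W=\sum_{i\le n}\xi_{ni}\xi_{ni}'$ therefore agree on $\Omega_n$ with sums truncated at a fixed level, and these are tight. Also $W\ge A_nV_nA_n'$.

So with probability at least $\varepsilon/2$, the pair $(s,W)$ lies in a fixed compact set on which $W\ge K^{-1}I$. By Lemma 4.1(a), $[L]_1$ is invertible with positive probability. Hence $\mathcal A$ is full. □

Put $r=d^2+d+1$. Let $\Theta=(\Theta_1,\ldots,\Theta_r)$ be IID standard normal vectors on $\mathbb R^d$, independent of everything else. Given a full generator $\mathcal A$, let $u=\delta L(1)$ and let $B$ be the matrix with columns $L(j+1)-L(j)-u$ for $j=1,\ldots,d$. When $B$ is invertible, set

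$$w=\exp\bigl(-\tfrac12\operatorname{tr}(B^{-1}[L]_{d+1}(B^{-1})')\bigr),\qquad z(\theta)=\exp\bigl(\mathcal A^{B^{-1},u}e_\theta\bigr).$$

Otherwise set $w=0$. With $\mathbb D$ the closed unit disc, define a measure on $\mathbb R^{rd}\times\mathbb D^r$ by

$$\int F\,d\nu_{\mathcal A}=e^{-(d+1)\kappa}E\bigl[wF(\Theta,z(\Theta_1),\ldots,z(\Theta_r))\bigr].$$

Given $u$, the columns of $B$ are IID and full. So $B$ is invertible with positive probability, and $\nu_{\mathcal A}\ne0$.

**Proposition 5.3.** *There is a finite measure $\nu$, determined by the limit laws of the Gram matrices of order $k$, such that $\nu\ge\nu_{\mathcal A}$ for every $\mathcal A\in\mathcal L$. Equality holds if $\kappa=0$ and $L(1)$ has a density.*

*Proof.* Divide the first $(d+1)n$ observations into consecutive blocks $I_0,\ldots,I_d$ of length $n$. Let $a_n=\delta\bar X_n$, and let $B_n$ have columns $\sum_{i\in I_j}(X_i-a_n)$ for $j=1,\ldots,d$. Put $U_m=\sum_{i\le m}(X_i-a_n)(X_i-a_n)'$. Write $\mu$ for the law of $X$. When $B_n$ is invertible, set

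$$w_n=\exp\bigl(-\tfrac12\operatorname{tr}(B_n^{-1}U_{(d+1)n}(B_n^{-1})')\bigr),\qquad z_n(\theta)=\Bigl(\int e_\theta(B_n^{-1}(x-a_n))\,\mu(dx)\Bigr)^n.$$

Otherwise set $w_n=0$. Let $\nu_n$ be the law of $(\Theta,z_n(\Theta_1),\ldots,z_n(\Theta_r))$ weighted by $w_n$. We first show that $\nu_n$ converges.

Fix vectors $\theta_j$ and integers $m_j^\pm\ge0$. Append $2r$ further blocks of lengths $nm_j^\pm$, and let $D_j^\pm$ be the sums of $X_i-a_n$ over them. The total sample size is $N=\ell n$, with $\ell$ fixed. Put

$$H=B_n'U_N^{-1}B_n,\qquad\gamma_j=B_n'U_N^{-1}(D_j^+-D_j^-).$$

Then $H^{-1}=B_n^{-1}U_N(B_n^{-1})'$ and $H^{-1}\gamma_j=B_n^{-1}(D_j^+-D_j^-)$. Conditioning on the first $d+1$ blocks gives

$$E\Bigl[w_n\prod_{j}z_n(\theta_j)^{m_j^+}\overline{z_n(\theta_j)}^{\,m_j^-}\Bigr]=E\exp\Bigl(-\tfrac12\operatorname{tr}H^{-1}+i\sum_j\theta_j\cdot H^{-1}\gamma_j\Bigr)+o(1). \tag{5.2}$$

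The exponential is read as zero when $H$ is singular. It is then a bounded continuous function of the nonnegative definite matrix $H$ and the vectors $\gamma_j$.

For a block $I$, let $\Delta_I$ be the corresponding increment of $Z_N$. Direct computation gives

$$V_N^{-1/2}\sum_{i\in I}(X_i-a_n)=\Delta_I-\delta\frac{|I|}n\Delta_{I_0},\qquad V_N^{-1/2}U_NV_N^{-1/2}=I_d+\frac{\delta\ell}n\Delta_{I_0}\Delta_{I_0}',$$

where in the last formula $I_d$ denotes the identity matrix. That formula tends to the identity in probability. There are $d+1+2r\le k$ blocks, so the basic assumption shows that $(H,\gamma_1,\ldots,\gamma_r)$ converges in law. Hence (5.2) converges.

The measures $\nu_n$ are tight, since $w_n\le1$. Dominated convergence in $\Theta$ and the Stone–Weierstrass theorem on $\mathbb D^r$ now show that $\nu_n$ converges weakly to some $\nu$. By construction, $\nu$ depends only on the limit laws of the Gram matrices.

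Next suppose that $\xi_n=A_n(X-\delta c_n)\to\mathcal A\in\mathcal L$. Let $s_j$ and $W_j$ be the sums of $\xi_{ni}$ and $\xi_{ni}\xi_{ni}'$ over the $j$th block, and let $y_n=(s_j,W_j)_{0\le j\le d}$. The matrix $A_nB_n$ has columns $s_j-\delta s_0$, and

$$B_n^{-1}(X-a_n)=(A_nB_n)^{-1}(\xi_n-\delta s_0/n),$$

$$A_nU_{(d+1)n}A_n'=\sum_jW_j+O\Bigl(n^{-1}\sum_j\|s_j\|^2\Bigr).$$

Thus for bounded continuous $F\ge0$ we can write $\int F\,d\nu_n=E\Phi_n(y_n)$, with $\Phi_n\ge0$ nonrandom and uniformly bounded. By Lemma 4.1(b), $\Phi_n$ converges locally uniformly on the open set where the vectors $s_j-\delta s_0$, $1\le j\le d$, are linearly independent. The limit there is the continuous integrand that defines $\nu_{\mathcal A}$.

Lemma 4.1(a) gives the vague limit of the law of $y_n$. Using cutoffs with compact support in that open set, we obtain $\int F\,d\nu\ge\int F\,d\nu_{\mathcal A}$. If $\kappa=0$ and $L(1)$ has a density, the limit law gives that open set probability one, and equality holds. □

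**Proposition 5.4.** *If $\mathcal A$ and $\mathcal B$ are full generators of different types, then $\nu_{\mathcal A}$ and $\nu_{\mathcal B}$ are mutually singular.*

*Proof.* The measure $\nu_{\mathcal B}$ is carried by the $\sigma$-compact set $\Sigma$ of points $(\theta_1,\ldots,\theta_r,z_1,\ldots,z_r)$ for which some $(h,v)$ gives $z_j=\exp(\mathcal B^{h,\delta v}e_{\theta_j})$ for all $j$.

In the definition of $\nu_{\mathcal A}$, condition on $B$ and $u$, and consider

$$F((h,v),\theta)=\exp(\mathcal B^{h,\delta v}e_\theta)-\exp(\mathcal A^{B^{-1},u}e_\theta).$$

The pair $(h,v)$ ranges over an open set of dimension $d^2+d=r-1$. The function $F$ is smooth, and analytic in $\theta$. Since the types differ, it does not vanish identically in $\theta$ for any $(h,v)$. As $\Theta$ has a density, Lemma 4.4 gives $\nu_{\mathcal A}(\Sigma)=0$. □

**Proposition 5.5.** *Every $\mathcal A\in\mathcal L$ has $\kappa=0$ and an operator stable $L(1)$. Moreover $\nu=\nu_{\mathcal A}$, and $\mathcal L$ contains at most one type.*

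*Proof.* Choose one generator of each type in $\mathcal L$. By Propositions 5.3 and 5.4, the densities $d\nu_{\mathcal A}/d\nu$ are nonzero and pairwise orthogonal in the separable space $L^2(\nu)$. So there are countably many types.

Fix $\mathcal A\in\mathcal L$. Using the same array at sample size $[tn]$ shows that $t\mathcal A\in\mathcal L$ for every $t>0$. The set $T$ of $t$ for which $t\mathcal A$ has the type of $\mathcal A$ is therefore a subgroup of $(0,\infty)$ with countable index. It is a Borel set, being the projection of the $\sigma$-compact set $\{(t,h,u):t\mathcal A=\mathcal A^{h,\delta u}\}$. Hence it has positive measure. By the theorem of Steinhaus it contains a neighborhood of $1$, so $T=(0,\infty)$.

Generators of the same type have the same killing rate, so $t\kappa=\kappa$ and $\kappa=0$. The equality $T=(0,\infty)$ also says that $L(1)$ is operator stable. Then $L(1)$ has a density, and Proposition 5.3 gives $\nu=\nu_{\mathcal A}$. By Proposition 5.4 this can hold for only one type. □

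*Proof of Theorem 3.1.* Lemma 4.2 shows that (b) implies (a) and (3.2). Condition (3.1) follows there because $A_nV_nA_n'$ and $A_n\tilde V_nA_n'$ have positive definite limits.

Assume (a). By Propositions 5.2 and 5.5 there is some $\mathcal A\in\mathcal L$, and $Y=L(1)$ is operator stable. Lemma 4.2 identifies the limits of the Gram matrices along a subsequence. By (a), the limits at order $k$ are those of (3.2) along the whole sequence.

We now strengthen (3.1). Let $t_j=j/(d+1)$, and let $D_n$ have columns $V_n^{1/2}Z_n(t_j)$ for $j=1,\ldots,d$. Then $D_n'V_n^{-1}D_n$ is tight. The columns of $V_{2n}^{-1/2}D_n$ are

$$Z_{2n}(t_j/2)-\delta\frac{[nt_j]}nZ_{2n}(1/2).$$

So $D_n'V_{2n}^{-1}D_n$ converges to the Gram matrix of the vectors $[L]_1^{-1/2}(L(t_j/2)-\delta t_jL(1/2))$. These are almost surely linearly independent, since the increments of $L$ have densities.

It follows that, for some $K$ and all large $n$, $V_{2n}\le KV_n$ with probability at least $3/4$. By symmetry the same holds for $\tilde V_n$. Since $V_n+\tilde V_n\le V_{2n}$, the probability in (3.1) is at least $1/2$ for all large $n$.

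By Propositions 5.2 and 5.5, every subsequence now has a further subsequence with a limit of the same type as $\mathcal A$. By Lemma 4.1(b) we can adjust $A_n$ and $c_n$ so that this limit is $\mathcal A$ itself. In view of (F2), the Prohorov distance between the laws of $A(S_n-n\delta c)$ and $Y$ has an infimum over $A$ and $c$ that tends to zero. Choosing approximate minimizers proves (b).

If two models have the same limits at order $k$, they have the same $\nu$. Propositions 5.4 and 5.5 then show that their generators have the same type. The last assertion of the theorem is Proposition 5.1. □

## 6. Limit theorem proof for very heavy tails

Here we prove Theorem 3.4. We adapt the convergence of types argument of Lamperti [8] and Sharpe [14] so that it ignores finitely many jumps.

**Basic Assumption:** In this section $\delta=0$, and $Z_n$ converges up to rotation at every order.

A Lévy process $L$ on $\mathbb R^p$ is a *trimmed limit* for the $p\times d$ matrices $A_n$, along some sequence, if there are Borel sets $F_n$ with $nP(X\in F_n)$ bounded such that $A_nX1\{X\notin F_n\}$ converges to the generator of $L$ with no killing.

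Write $L\approx\tilde L$ if the two generators differ by a finite signed measure. Let $\mathcal N(L)$ be the subspace of $\theta$ for which $\theta\cdot L$ has no Gaussian part and a finite Lévy measure. The *rank* of $L$ is $p-\dim\mathcal N(L)$. We record four properties.

**(T1)** If $A_nX\to\mathcal A$, with any killing rate, then the associated $L$ is a trimmed limit. Take $F_n=\{x:\|A_nx\|>R_n\}$ with $R_n\to\infty$ slowly. By (F1) and Lemma 4.3, a trimmed limit therefore exists along a subsequence whenever $\sigma_n(A_nX)$ is bounded.

**(T2)** If $L$ is a trimmed limit for $A_n$ and $P_n\to P$, then $PL$ is a trimmed limit for $P_nA_n$. This follows from (F2).

**(T3)** Two trimmed limits for the same matrices along the same sequence satisfy $L\approx\tilde L$. Indeed, trimming changes $nEf(A_nX)$ by at most $2nP(X\in F_n)\|f\|_\infty$. Also, $L\approx\tilde L$ implies $\mathcal N(L)=\mathcal N(\tilde L)$.

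**(T4)** If $L$ is a trimmed limit and $\theta\in\mathcal N(L)$, then $\theta\cdot L$ is compound Poisson with no drift. To see this, let its jump rate be $\lambda$ and its drift $\beta$, and let $nP(X\in F_n)\le K$. For every $M>0$, both $\sigma_n(M\theta'A_nX)$ and $|b_n(M\theta'A_nX)-M\beta|$ are at most $K+\lambda+o(1)$. Lemma 4.3 bounds $M\beta$ uniformly in $M$, so $\beta=0$.

Let $q$ be the largest rank of any trimmed limit along any sequence. By (T2), a trimmed limit of a given rank projects to a full one in that dimension. Hence $q\le d$, and there is a trimmed limit of rank $q$ on $\mathbb R^q$.

**Proposition 6.1.** *Suppose that $A_n$ has a trimmed limit of rank $q$ on $\mathbb R^q$. Let $(L_1,L_2)$ be a trimmed limit, along a subsequence, for the matrices obtained by stacking $A_n$ on $p\times d$ matrices $G_n$. Then there is a unique matrix $h$ for which $L_2-hL_1$ is compound Poisson with no drift. In particular $L_2\approx hL_1$.*

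*Proof.* By maximality of $q$, the subspace $\mathcal N(L_1,L_2)$ has dimension at least $p$. By (T2) and (T3), $L_1$ has rank $q$, so this subspace meets $\mathbb R^q\times\{0\}$ only at zero. It is therefore a graph $\{(-h'v,v):v\in\mathbb R^p\}$. Now apply (T4). □

For a matrix $G$, let $\psi_n(G)$ be the function $\theta\mapsto nE[e_\theta(GX)-1]$. We give these functions the topology of locally uniform convergence. By Lemma 4.3 and Taylor's formula, a bound on $\sigma_n(GX)$ gives local bounds on $\psi_n(G)$ and its gradient, uniformly for large $n$. Conversely, the value of $\psi_n(G)$ at zero controls $\sigma_n(GX)$. By (F1), $\psi_n(G_n)$ therefore converges exactly when $G_nX$ converges to a generator.

For random $G$ we compute $\sigma_n$ and $\psi_n$ conditionally on $G$, with an independent $X$. We will use the standard leverage bound

$$E\min(1,X_{m+1}'V_m^{-1}X_{m+1})\le\frac{2d}{m+1}. \tag{6.1}$$

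It holds because $x=X_{m+1}'V_m^{-1}X_{m+1}$ satisfies $x/(1+x)=X_{m+1}'V_{m+1}^{-1}X_{m+1}$ when $V_m$ is invertible, and the $m+1$ exchangeable variables $X_i'V_{m+1}^{-1}X_i$ have sum at most $d$.

**Proposition 6.2.** *There is a trimmed limit of rank $q$ on $\mathbb R^q$ along the whole sequence.*

*Proof.* Let $G_n=OV_n^{-1/2}$. By (6.1) the random functions $\psi_n(G_n)$ are tight. We show that they converge in law. Put

$$z_n(\theta)=\bigl(1+\psi_n(G_n)(\theta)/n\bigr)^n.$$

A continuous function that is real at zero is determined by its exponential. So it suffices to show that all mixed moments of finitely many $z_n(\theta_j)$ and their conjugates converge.

As in (5.2), append blocks to reach a sample size $N=\ell n$. Let $Q=V_N^{-1/2}V_nV_N^{-1/2}$. The matrices $V_n^{-1/2}$ and $Q^{-1/2}V_N^{-1/2}$ differ by an orthogonal factor on the left, which is absorbed by $O$. Each mixed moment therefore equals

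$$E\exp\Bigl(-\tfrac12(\operatorname{tr}Q^{-1}-d)+i\sum_j\theta_j\cdot OQ^{-1/2}y_j\Bigr)+o(1),$$

where the $y_j$ are differences of increments of $Z_N$. After averaging over $O$, the integrand is a bounded continuous function of $(Q,y_1,y_2,\ldots)$, read as zero for singular $Q$. It is invariant under a common orthogonal change of coordinates.

It remains to approximate $Q$ by a function of finitely many values of $Z_N$. Let $\Delta_1,\ldots,\Delta_M$ be the increments of $Z_N$ over $M$ equal parts of $[0,1/\ell]$. For a unit vector $v$ put $x_i=v\cdot V_N^{-1/2}X_i$. Then $v'(\sum_j\Delta_j\Delta_j'-Q)v$ is the sum of $x_ix_l$ over pairs $i\ne l$ in the same part.

Condition on the unordered sample and expand the square of this sum. There are $O(N^m/M)$ terms with $m$ distinct indices, for $m=2,3,4$. Since $\sum x_i^2=1$ and $|\sum x_i|\le\|Z_N(1)\|$, exchangeability bounds the mean of each such term by $O((1+\|Z_N(1)\|^4)N^{-m})$. The conditional second moment is thus $O((1+\|Z_N(1)\|^4)/M)$. Letting $n\to\infty$ and then $M\to\infty$ proves that the moments converge. Write $\psi_n(G_n)\Rightarrow\Psi$.

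Now let $A_n$ have a trimmed limit of rank $q$ on $\mathbb R^q$ along some sequence. For some $R$, the event that $V_n$ is invertible and $\|A_nV_n^{1/2}\|\le R$ has probability bounded away from zero. Restrict the law of $\psi_n(G_n)$ to this event, and take a point $\psi^*$ in the support of a subsequential limit.

Along that subsequence we can choose values $G_n^*$ of $G_n$ such that $\psi_n(G_n^*)\to\psi^*$ and $A_n=P_nG_n^*$ with $\|P_n\|\le R$. We may assume that $P_n\to P$. Let $L^*$ be the Lévy process associated with $\psi^*$. By (T1), (T2) and (T3), $PL^*$ has rank $q$.

The point $\psi^*$ also lies in the support of the law of $\Psi$. So we can choose values $G_n^{**}$ of $G_n$, for all $n$, with $\psi_n(G_n^{**})\to\psi^*$. Then $PL^*$ is a trimmed limit for $PG_n^{**}$ along the whole sequence. □

**Proposition 6.3.** *There are $q\times d$ matrices $A_n^*$ such that $A_n^*S_n\Rightarrow Y$, where $Y$ is full and strictly operator stable on $\mathbb R^q$.*

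*Proof.* We may assume that $q\ge1$. Take $A_n$ and $F_n$ from Proposition 6.2, with $nP(X\in F_n)\le K$, and let $\mathcal A$ be the generator of the trimmed limit. Write $h\mathcal A$ for the generator of the image process under $h$.

For each $t>0$, the matrices $A_{[n/t]}$ have a trimmed limit with generator $t\mathcal A$. Apply (T1), (T3) and Proposition 6.1 to $A_{2n}$ and $A_n$. This gives a matrix $h$ for which $\mathcal A-\frac12h\mathcal A$ is a finite measure. Comparing ranks shows that $h$ is invertible.

Put $\mathcal A_j=2^{-j}h^j\mathcal A$. In total variation norm,

$$\|\mathcal A_{j+1}-\mathcal A_j\|=2^{-j}\|\tfrac12h\mathcal A-\mathcal A\|.$$

So $\mathcal A_j$ converges in total variation to a generator $\mathcal B$ with no killing. It has rank $q$, and $h\mathcal B=2\mathcal B$. Let $L$ be its process and $Y=L(1)$, which is full.

The matrices $h^jA_{2^jn}$ have the trimmed limit $\mathcal A_j$, and the probability that any observation is trimmed is at most $2^{-j}K$. Letting $j\to\infty$ slowly with $n$ gives matrices $A_n^*$ with $A_n^*S_n\Rightarrow Y$.

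Finally fix $t>0$. Proposition 6.1, applied in the same way to $A_n^*$ and $A^*_{[n/t]}$, gives an invertible $g$ for which $t\mathcal B-g\mathcal B$ is a finite measure. Apply $2^{-j}h^j$ to this difference and use $h\mathcal B=2\mathcal B$. We get $\|t\mathcal B-h^jgh^{-j}\mathcal B\|\to0$, and hence $h^jgh^{-j}Y\Rightarrow L(t)$.

Both laws are full. By the convergence of types theorem [1], the matrices $h^jgh^{-j}$ have an invertible limit point $g_t$. Then $L(t)\stackrel d=g_tY$. □

*Proof of Theorem 3.4.* Write $A_n$ for the matrices in Proposition 6.3. Let $I$ be either $[0,2/3]$ or $[1/3,1]$. Let $G_n$ be the inverse square root of $\sum X_iX_i'$, summed over $i\le n$ with $i/n\notin I$. Let $\Psi_n$ be $\psi_n$ of the matrix obtained by stacking $A_n$ on $G_n$, and put

$$R_n=OV_n^{-1/2}G_n^{-1},\qquad P_n=A_nV_n^{1/2}O'.$$

Then $\Psi_n$ is tight by (6.1), $\|R_n\|\le1$, and $P_n$ is tight by Lemma 4.1(a).

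Pass to a subsequence along which all of these converge jointly in law, for both choices of $I$. Include the increments of $OZ_n(t)$, $A_nS_{[nt]}$ and $G_nS_{[nt]}$ over all intervals with rational endpoints, taking the last in the one point compactification of $\mathbb R^d$. Call the limits $\Psi,R,P,\Delta Z_\infty,\Delta L$ and $\Delta T$. Then $L=PZ_\infty$ at rational times, and $\Delta Z_\infty=R\,\Delta T$ whenever $\Delta T$ is finite.

Every point in the support of the law of $\Psi$ is a limit of possible values of $\Psi_n$. So $\Psi$ almost surely corresponds to a generator, with some killing rate $\kappa$ and process $(L_1,L_2)$. By (T1) and Proposition 6.1, $L_2-hL_1$ is compound Poisson with some finite rate $\lambda$. Here $h$, $\kappa$ and $\lambda$ are functions of $\Psi$.

The observations in $I$ are independent of $G_n$. For a subinterval of $I$ of length $\tau$, Lemma 4.1(a) and Fatou's lemma show that the conditional law of $(\Delta L,\Delta T)$ given $\Psi$ dominates $e^{-\kappa\tau}$ times the law of $(L_1(\tau),L_2(\tau))$. With $\Gamma_I=Rh$, it follows that

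$$P(\Delta Z_\infty\ne\Gamma_I\Delta L\mid\Psi)\le1-e^{-(\kappa+\lambda)\tau}\le(\kappa+\lambda)\tau.$$

Partition $I$ into intervals of length $1/M!$, for $M\ge3$. The number of nonzero increments of $Z_\infty-\Gamma_IL$ is nondecreasing in $M$ and has conditional mean at most $\kappa+\lambda$. So it is almost surely bounded. Thus $Z_\infty-\Gamma_IL$ is a step function on the rational points of $I$.

Since $Y$ has a density, the increments of $L$ within any rational interval almost surely span $\mathbb R^q$. So no nonzero linear image of $L$, even a random one, is a step function on such an interval. Applying this on $[1/3,2/3]$ shows that the two matrices $\Gamma_I$ agree. Call their common value $\Gamma$. Applying it to $L-P\Gamma L$ shows that $P\Gamma$ is the identity, so $\Gamma$ has rank $q$.

This proves the representation at rational times. Given the unordered sample, an increment of $Z_n$ over a fraction $\tau$ of the observations has mean square at most $\tau d+\tau^2\|Z_n(1)\|^2$. Hence $Z_\infty$ is continuous in probability, and the representation extends to all $t$ on taking $J$ right continuous. □

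## 7. Conclusions

The case for operator stable portfolio models does not depend on unobservable norming matrices. For full IID price changes with a finite moment of some positive order, a generalized domain of attraction is exactly what is needed for the centered price path, standardized by its sample covariance matrix, to have a limit up to rotation. That limit identifies the operator stable law up to an affine map. Without a moment condition, every limit of the uncentered path still consists of an operator stable part, possibly trivial, and finitely many jumps. Two questions remain open: which step functions $J$ can occur, and whether convergence of Hotelling's statistic alone has the same consequences in more than one dimension.
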